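# Bounding Distances between Polytope Flowpipes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two sets of traces, each enclosed in a pipe of linearly interpolated rational polytopes in $\mathbb R^d$. Majumdar and Prabhu showed that, for the $L_1$ and $L_\infty$ norms, the pipes yield a computable lower bound and a computable upper bound on the worst-case Skorokhod distance between the two sets.

We give a short, self-contained proof of this theorem. The upper bound equals the Skorokhod distance between two ordinary polygonal traces, which makes it a special case of the lower bound. The lower bound is the least optimum of finitely many linear programs. Both bounds are therefore rational and can be computed exactly. The running time is polynomial, except that the $L_1$ upper bound takes time exponential in $d$. That case is NP-hard when $d$ is part of the input.

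## 1. Introduction

A dynamical system with noisy inputs or an uncertain initial state generates a set of traces. To quantify how well two such systems conform, one asks for the largest Skorokhod distance between a trace of the first and a trace of the second. The trace sets are rarely known explicitly. Reachability tools instead supply polytopes that enclose the trace values at finitely many times.

The main theorem of Majumdar and Prabhu [7, Theorem 3] computes two bounds from these polytopes. The lower bound $\beta_{\min}$ is the least distance between traces that stay inside the two interpolated pipes. The upper bound $\beta_{\max}$ is the least error that a single retiming can guarantee for all such traces at once.

The proof in [7], which is the only one we know, passes to Fréchet distances between set-valued traces and develops a free space for each bound. For $\beta_{\min}$, it needs a continuous selection of closest points in two moving polytopes, whose existence is sketched. For $\beta_{\max}$, it meets universally quantified constraints and invokes the decision procedure for the theory of the reals. A separate grid search gives a faster algorithm under side conditions on the pipes.

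Our proof has two steps. First, we replace one pipe by its upper envelope and the other by its lower envelope, in finitely many directions. The envelopes are polygonal traces, and their distance is exactly $\beta_{\max}$. A polygonal trace is a pipe of one-point polytopes, so only $\beta_{\min}$ remains to be computed. This removes the second free space, the theory of the reals, and the grid search with its side conditions.

Second, we fix the order in which the sample times of the two pipes are passed. Choosing the two traces and the retiming *together* is then a linear program. Points are chosen at finitely many times and joined by segments, so no continuous selection is needed.

These two steps prove the theorem. To obtain the running times, we add the dynamic program of Alt and Godau [1], in the form of one recurrence that we also prove.

Several of the ingredients are classical. The linearity of support functions underlies Hörmander's embedding of convex sets [4]. Maximizing a polyhedral norm one direction at a time is standard; see [8] and [5, Theorem 2.12]. Har-Peled and Raichel [3] sample and interpolate in products of convex cells to find closest curves under the weak Fréchet distance. The Skorokhod distance between polygonal traces was computed in [6]. Our contribution is the reduction of one bound to the other and the direct argument for the remaining bound. The proof of the theorem takes only textbook facts on linear programming and rational arithmetic [9] as given.

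**Outline of the Paper.** Section 2 defines traces, pipes and their distances. Section 3 reduces the upper bound to a distance between two traces. Section 4 computes the minimum distance between pipes. Section 5 derives the theorem and its running times.

## 2. Preliminaries: Traces & Pipes

### 2.1 The Skorokhod Metric

Throughout, $\|\cdot\|$ is the $L_1$ or the $L_\infty$ norm on $\mathbb R^d$. A *trace* is a continuous map from a non-degenerate compact time interval to $\mathbb R^d$. A *retiming* is an increasing continuous bijection between two such intervals. The cost of matching value $p$ at time $s$ with value $q$ at time $t$ is the convex function
$$c(s,p,t,q)=\max\big(|s-t|,\ \|p-q\|\big).$$

**Definition 1 (Skorokhod Metric).** For traces $f_1$ on $I_1$ and $f_2$ on $I_2$, let
$$\mathcal D(f_1,f_2)=\inf_r\ \max_{s\in I_1}\ c\big(s,f_1(s),r(s),f_2(r(s))\big),$$
where $r$ ranges over the retimings $I_1\to I_2$. ∎

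A *tracepipe* is a non-empty set of traces on a common interval. The *minimum distance* and the *variation distance* of two tracepipes are
$$\mathcal D_{\min}(F_1,F_2)=\inf_{f_1\in F_1,\,f_2\in F_2}\mathcal D(f_1,f_2),\qquad 
\mathcal D_{\rm var}(F_1,F_2)=\sup_{f_1\in F_1,\,f_2\in F_2}\mathcal D(f_1,f_2).$$

### 2.2 Polytope-Reachpipes

A *polygonal polytope-reachpipe* (PPR) $R_1$ is given by times $s_0<\dots<s_m$, with $m\ge1$, and non-empty bounded polyhedra $P_i=\{x\in\mathbb R^d: A_ix\le b_i\}$ for $0\le i\le m$. All data are rational. Between samples, the pipe is completed as in [7, Section 3.3]: for $0\le\lambda\le1$,
$$R_1\big((1-\lambda)s_{i-1}+\lambda s_i\big)=\{(1-\lambda)p+\lambda p' : p\in P_{i-1},\ p'\in P_i\}.\tag{1}$$
The second PPR, $R_2$, has sample times $t_0<\dots<t_n$.

We write $\mathsf{Fp}(R)$ for the set of traces $f$ with $f(s)\in R(s)$ at all times. The pipe $R$ *over-approximates* a tracepipe $F$ if $F\subseteq\mathsf{Fp}(R)$.

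**Definition 2 (Reachpipe Variation Distance).** For PPRs $R_1,R_2$, let
$$\mathcal D^\dagger_{\rm var}(R_1,R_2)=\inf_r\ \max_s\ \max_{p\in R_1(s),\ q\in R_2(r(s))} c\big(s,p,r(s),q\big),$$
where $r$ ranges over the retimings $[s_0,s_m]\to[t_0,t_n]$. ∎

This is the Skorokhod form of [7, Definition 3]. The two reparameterizations $\alpha_1,\alpha_2$ used there correspond to $r=\alpha_2\circ\alpha_1^{-1}$.

## 3. From Reachpipes to Polygonal Traces

For the $L_\infty$ norm, let $U$ consist of the $d$ coordinate vectors and their negatives. For the $L_1$ norm, let $U=\{-1,1\}^d$. In both cases,
$$\|x\|=\max_{u\in U}u\cdot x=\max_{u\in U}|u\cdot x|.$$
Define the *envelopes* $g_1,g_2$, with values in $\mathbb R^U$, by
$$g_1(s)_u=\max_{p\in R_1(s)}u\cdot p,\qquad g_2(t)_u=\min_{q\in R_2(t)}u\cdot q.$$

**Proposition 1 (Envelopes).** *The envelopes are polygonal traces with the same sample times as $R_1$ and $R_2$. Under the $L_\infty$ norm on $\mathbb R^U$, their distance is*
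$$\mathcal D(g_1,g_2)=\mathcal D^\dagger_{\rm var}(R_1,R_2).$$

*Proof.* A linear function is optimized over the set (1) by optimizing over $p$ and $p'$ separately. So each envelope is the linear interpolation of its values at the sample times.

For the equality, it suffices to show that for all $s$ and $t$,
$$\|g_1(s)-g_2(t)\|_\infty=\max_{p\in R_1(s),\ q\in R_2(t)}\|p-q\|.\tag{2}$$
Each coordinate of $g_1(s)-g_2(t)$ equals $u\cdot(p-q)$ for some such pair $p,q$, which gives "$\le$". Conversely, for each such pair there is a $u\in U$ with
$$\|p-q\|=u\cdot p-u\cdot q\le g_1(s)_u-g_2(t)_u,$$
which gives "$\ge$". ∎

## 4. Minimum Distances between Polytope-Reachpipes

In this section we compute $\beta_{\min}=\mathcal D_{\min}(\mathsf{Fp}(R_1),\mathsf{Fp}(R_2))$.

### 4.1 Staircases and Matchings

The sample times cut $[s_0,s_m]\times[t_0,t_n]$ into *cells* $C_{i,j}=[s_{i-1},s_i]\times[t_{j-1},t_j]$. Put $N=m+n-1$. A *staircase* is a sequence of cells $C^1,\dots,C^N$ from $C_{1,1}$ to $C_{m,n}$ in which each step raises either $i$ or $j$ by one. Its *gates* are
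$$G_0=\{(s_0,t_0)\},\qquad G_k=C^k\cap C^{k+1}\quad(0<k<N),\qquad G_N=\{(s_m,t_n)\}.$$

**Definition 3 (Matching).** A *matching* on a staircase is a sequence of tuples $w_k=(\sigma_k,p_k,\tau_k,q_k)$, $0\le k\le N$, such that
$$(\sigma_k,\tau_k)\in G_k,\qquad p_k\in R_1(\sigma_k),\qquad q_k\in R_2(\tau_k),$$
and the sequences $(\sigma_k)$ and $(\tau_k)$ are non-decreasing. It is *strict* if both sequences are strictly increasing. Its *cost* is $\max_k c(w_k)$. ∎

Every staircase has a strict matching. Indeed, the gates fix some of the $\sigma_k$, including the first and the last, to be $s_0,s_1,\dots,s_m$ in turn. They only require each other $\sigma_k$ to lie between the fixed values before and after it, so we can space these evenly. We do the same for the $\tau_k$, and pick any $p_k\in R_1(\sigma_k)$ and $q_k\in R_2(\tau_k)$.

### 4.2 Reduction to Linear Programming

The next lemma uses the change of variables of Balas [2], which also appears in [7].

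**Lemma 1 (Linear Constraints).** *The set $\{(s,p): s_{i-1}\le s\le s_i,\ p\in R_1(s)\}$ is the projection of the polyhedron in the variables $s,p,\lambda,x,y$ given by*
$$s=(1-\lambda)s_{i-1}+\lambda s_i,\quad 0\le\lambda\le1,\quad p=x+y,\quad A_{i-1}x\le(1-\lambda)b_{i-1},\quad A_iy\le\lambda b_i.$$
*In particular, it is convex. The same holds for $R_2$.*

*Proof.* By (1), it suffices to show that $\{x:Ax\le\mu b\}=\mu P$ whenever $\mu\ge0$ and $P=\{x:Ax\le b\}$ is non-empty and bounded. For $\mu>0$, divide by $\mu$. For $\mu=0$, a non-zero $x$ with $Ax\le0$ would be the direction of a ray inside $P$, so both sides are $\{0\}$. ∎

The condition $c(s,p,t,q)\le\delta$ is also given by linear inequalities. This is immediate for $L_\infty$. For $L_1$, introduce a vector $v$ and write $\|p-q\|\le\delta$ as $-v\le p-q\le v$ and $\sum_a v_a\le\delta$.

Hence the matchings on a fixed staircase form a convex set, and minimizing their cost is a rational linear program of polynomial size. We call it the *staircase program*. It is feasible and bounded below, so its optimum is attained and is rational.

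**Proposition 2 (Minimum Distance).** *The number $\beta_{\min}$ is the least optimum of a staircase program.*

*Proof.* **Sampling.** Take $f_1\in\mathsf{Fp}(R_1)$, $f_2\in\mathsf{Fp}(R_2)$ and a retiming $r$. Merge the two increasing lists
$$s_1,\dots,s_{m-1}\qquad\text{and}\qquad r^{-1}(t_1),\dots,r^{-1}(t_{n-1})$$
into $\sigma_1\le\dots\le\sigma_{N-1}$, breaking ties arbitrarily. Put $\sigma_0=s_0$ and $\sigma_N=s_m$. Consider the staircase whose $k$-th step raises $i$ if $\sigma_k$ comes from the first list, and raises $j$ otherwise. The graph of $r$ over $[\sigma_{k-1},\sigma_k]$ lies in $C^k$. Therefore
$$w_k=\big(\sigma_k,f_1(\sigma_k),r(\sigma_k),f_2(r(\sigma_k))\big)$$
is a matching, and its cost is at most $\max_s c(s,f_1(s),r(s),f_2(r(s)))$. Taking the infimum over $f_1,f_2,r$ shows that the least optimum is at most $\beta_{\min}$.

**Interpolating.** Take a strict matching $w$. Let $f_1$, $f_2$ and $r$ linearly interpolate the points $(\sigma_k,p_k)$, $(\tau_k,q_k)$ and $(\sigma_k,\tau_k)$, respectively. Then $r$ is a retiming. Consecutive gates lie in a common cell, so the convexity in Lemma 1 gives $f_1\in\mathsf{Fp}(R_1)$ and $f_2\in\mathsf{Fp}(R_2)$. For $s\in[\sigma_{k-1},\sigma_k]$, the tuple $(s,f_1(s),r(s),f_2(r(s)))$ is a convex combination of $w_{k-1}$ and $w_k$. Since $c$ is convex,
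$$\beta_{\min}\le\mathcal D(f_1,f_2)\le\operatorname{cost}(w).$$

Now let $w$ be any matching, and let $w'$ be a strict matching on the same staircase. For $0<\varepsilon<1$, the matching $(1-\varepsilon)w+\varepsilon w'$ is strict. Letting $\varepsilon\to0$ gives $\beta_{\min}\le\operatorname{cost}(w)$ again. ∎

### 4.3 The Decision Problem

Proposition 2 already computes $\beta_{\min}$. This subsection is needed only for the running times, and follows the method of Alt and Godau [1]. Call a linear program *small* if its size is linear in that of a constant number of samples and a threshold $\delta$.

**Proposition 3 (Decision Problem).** *For rational $\delta$, we can decide whether $\beta_{\min}\le\delta$ using $O(mn)$ small linear programs and $O(mn)$ comparisons.*

*Proof.* Order time pairs coordinatewise. Call $(s,t)$ *free* if $c(s,p,t,q)\le\delta$ for some $p\in R_1(s)$ and $q\in R_2(t)$. A gate $G$ is a point or an axis-parallel segment in a cell. By Lemma 1, its free points, if there are any, form an interval $\{z:\ell_G\le z\le h_G\}$. Two small linear programs, minimizing and maximizing $s+t$, find its ends or show that it is empty.

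Write $G'\to G$ if $G'$ and $G$ are consecutive gates of some staircase. This defines an acyclic graph on $O(mn)$ gates, each with at most two predecessors. Its paths from the initial gate to the final gate correspond to the staircases.

Call $z\in G$ *reachable* if it ends a non-decreasing sequence of free points, one on each gate of a path from the initial gate to $G$. By Proposition 2, $\beta_{\min}\le\delta$ holds exactly when $(s_m,t_n)$ is reachable.

In topological order, we compute the least reachable point $\rho(G)$ of each gate, leaving it undefined if no point is reachable. The initial point is reachable exactly when it is free, and a gate without free points has no reachable point. On any other gate $G$, the points reachable through a predecessor $G'$ are the free points $z\ge\rho(G')$. Hence
$$\rho(G)=\min\big\{\max(\ell_G,\rho(G'))\ :\ G'\to G,\ \ \rho(G')\text{ is defined},\ \ \rho(G')\le h_G\big\},$$
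where the maximum is coordinatewise and the minimum of the empty set is undefined. This takes $O(1)$ comparisons per gate. ∎

## 5. Bounds on the Variation Distance

The first part of the following theorem is [7, Theorem 3], with the addition that the bounds are rational. The second part gives running times. Recall that $|U|=2d$ for $L_\infty$ and $|U|=2^d$ for $L_1$.

**Theorem 1.** *Let $R_1,R_2$ be PPRs with $m+1$ and $n+1$ rational samples that over-approximate the tracepipes $F_1,F_2$. Let the norm on $\mathbb R^d$ be $L_1$ or $L_\infty$. Then*
$$\beta_{\min}=\mathcal D_{\min}\big(\mathsf{Fp}(R_1),\mathsf{Fp}(R_2)\big)\qquad\text{and}\qquad\beta_{\max}=\mathcal D^\dagger_{\rm var}(R_1,R_2)$$
*are rational, can be computed exactly, and satisfy*
$$\beta_{\min}\ \le\ \mathcal D_{\rm var}(F_1,F_2)\ \le\ \mathcal D_{\rm var}\big(\mathsf{Fp}(R_1),\mathsf{Fp}(R_2)\big)\ \le\ \beta_{\max}.$$
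*Moreover, given an upper bound $M\ge2$ on the number sought, we can compute to within $2^{-B}$:*

- *$\beta_{\min}$, using $O((\lg M+B)\,mn)$ small linear programs and comparisons;*
- *$\beta_{\max}$, using $O(|U|(m+n))$ small linear programs and $O((\lg M+B)\,mn\,|U|)$ arithmetic operations.*

*Proof.* The first two inequalities hold because $F_1,F_2$ are non-empty subsets of $\mathsf{Fp}(R_1),\mathsf{Fp}(R_2)$. The third holds because, for traces $f_1,f_2$ in the pipes, $f_1(s)$ and $f_2(r(s))$ are among the pairs $p,q$ of Definition 2.

By Proposition 2, $\beta_{\min}$ is the least optimum of finitely many explicit rational linear programs. It is therefore rational and computable.

The sample values of the envelopes are the optima of $|U|(m+n+2)$ small linear programs. Regard $g_1$ and $g_2$ as PPRs in $(\mathbb R^U,L_\infty)$ whose samples are single points. By Proposition 1, their minimum distance is $\mathcal D(g_1,g_2)=\beta_{\max}$. So Proposition 2 computes $\beta_{\max}$ as well.

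For the running times, bisect $[0,M]$ using Proposition 3. For the envelopes, the free points of a gate are cut out by $2|U|+2$ linear inequalities in one variable, so each gate takes $O(|U|)$ arithmetic operations. ∎

The time for $\beta_{\min}$ is that of [7, Section 6]. The time for $\beta_{\max}$ requires no side conditions on the pipes.

**Exact Values in Polynomial Time.** The optimum of any one staircase program provides a bound $M$. We also use two standard facts [9, Chapters 6 and 10]. The optimum of a rational linear program has bit length polynomial in the size of the program. A rational with denominator at most $Q$ can be recovered in polynomial time from any approximation with error below $1/(2Q^2)$.

Polynomially many bisection steps therefore determine $\beta_{\min}$ exactly, for either norm. Applied to the envelopes, this determines $\beta_{\max}$ in time polynomial in the input size and $|U|$. That time is polynomial for $L_\infty$, and for $L_1$ in fixed dimension.

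**Remark: The $L_1$ Norm.** Maximizing the $L_1$ norm over a polytope given by halfspaces is NP-hard [8], and $\beta_{\max}$ inherits this hardness. For a graph $(V,E)$, take the constant pipes $R_1\equiv P$ and $R_2\equiv\{0\}$ on $[0,1]$, where
$$P=\big\{\big(x,\ \mathbf 1-x,\ (x_a-x_b)_{ab\in E}\big): x\in[0,1]^V\big\}.$$
Then $\beta_{\max}=|V|+\max_x\sum_{ab\in E}|x_a-x_b|$. By convexity, the maximum is attained at a 0–1 vector, so it is the size of a maximum cut.

The faster procedure of [7, Section 5.2.5] treats norm maximization as a single linear program. Its side conditions hold in this example for every $\delta\ge1$, because the worst-case cost is at most $\delta$ either at all time pairs or at none. Unless P = NP, its polynomial bound for $L_1$ therefore cannot hold in unbounded dimension. This does not affect the statement of [7, Theorem 3].

**Sliding Windows.** Suppose that in all the distances, the graphs of retimings are confined to cells with $|i-j|\le W$, where $W\ge\max(1,|m-n|)$. The proofs carry over using only staircases in this band.

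Identity (2) is pointwise, and an interpolated retiming stays in the cells of its staircase. In the sampling step, a tie is a passage through a corner from $C_{i,j}$ to $C_{i+1,j+1}$. One of $C_{i+1,j}$ and $C_{i,j+1}$ lies in the band, and we break the tie in its favour. Theorem 1 thus holds for the windowed distances, with $W\max(m,n)$ in place of $mn$.

## 6. Conclusions

For rational polytope-reachpipes under the $L_1$ and $L_\infty$ norms, both bounds of Majumdar and Prabhu come from one computation. Envelopes turn the upper bound into a minimum distance, and a minimum distance is a linear program once the order of the sample times is fixed. Since the envelopes are ordinary polygonal traces, existing trace algorithms such as that of [6] can also compute the upper bound without modification.

## References

[1] H. Alt and M. Godau. Computing the Fréchet distance between two polygonal curves. *Int. J. Comput. Geom. Appl.*, 5:75–91, 1995.

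[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

[3] S. Har-Peled and B. Raichel. The Fréchet distance revisited and extended. arXiv:1202.5610, 2012.

[4] L. Hörmander. Sur la fonction d'appui des ensembles convexes dans un espace localement convexe. *Ark. Mat.*, 3:181–186, 1955.

[5] C. Knauer, S. König, and D. Werner. Fixed parameter complexity and approximability of norm maximization. arXiv:1307.6414, 2013.

[6] R. Majumdar and V. S. Prabhu. Computing the Skorokhod distance between polygonal traces. In *HSCC*, pages 199–208, 2015. arXiv:1410.6075.

[7] R. Majumdar and V. S. Prabhu. Computing distances between reach flowpipes. In *HSCC*, pages 267–276, 2016. Numbering follows arXiv:1602.03266.

[8] O. L. Mangasarian and T.-H. Shiau. A variable-complexity norm maximization problem. *SIAM J. Algebraic Discrete Methods*, 7(3):455–461, 1986.

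[9] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
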